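# Limits to the scenario approximation of the orthant-based value-at-risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the lower orthant value-at-risk (VaR) of $d$ dependent risks, at a fixed level and truncated to a cube, can be reproduced in Hausdorff distance by $n$ freely chosen scenarios. The distribution function is assumed to be $C^3$ with positive first partial derivatives. If the VaR surface is additive, as it is in dimension two and for smooth Archimedean models, the best error has order $1/n$. For every non-additive surface in dimension three, it has exact order $(\log\log n)/n$ with equally likely scenarios, and $1/n$ with weighted ones. For every non-additive surface in dimension $d\ge4$, the error has order at least $(\log n)/n$, whatever the weights. An example attains this last bound.

## 1. Introduction

Banks and insurers seldom obtain a risk measure in closed form. Instead, they replace their model by a finite list of scenarios and compute the measure of that list. For one loss $X$ with cumulative distribution function (cdf) $F_X$, the value-at-risk
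$$\mathrm{VaR}_\alpha(X)=\inf\{x: F_X(x)\ge\alpha\}$$
is a number, which one well-placed scenario reproduces. For several losses with joint cdf $F$, its counterpart is a hypersurface, and the length of the list limits the accuracy.

This hypersurface, the lower orthant VaR $\partial\{F\ge\alpha\}$, is due to Embrechts and Puccetti [11] and was studied further by Cossette *et al.* [6]. Building on Cuevas *et al.* [8] and Di Bernardino *et al.* [10], Beck and Mailhot [3, Thm. 3.3] bound the Hausdorff error of its truncated plug-in estimator by $O(\|F-F_n\|_\infty)$. They base their treatment of the orthant tail value-at-risk (TVaR) on this bound. They also point out that the outcome depends on the choice of $F_n$, and suggest going beyond plain Monte Carlo, for instance by importance sampling.

Discrepancy theory describes what this bound can deliver. Aistleitner *et al.* [1] show that every $F$ admits an $n$-point empirical cdf with $\|F-F_n\|_\infty=O((\log n)^{d-1/2}/n)$; see Ullrich [21] for recent work on the worst measure. By Schmidt's theorem [19], no $n$-point empirical cdf beats the order $(\log n)/n$ when two components are continuous and independent. Cambou *et al.* [5] construct quasi-random samples for copula models, and Henrion *et al.* [13] select scenarios for chance constraints by minimizing the same distance. These works approximate the whole distribution. Fairbrother *et al.* [12] instead adapt the scenarios to a scalar tail risk measure. For a single VaR surface, we know of no lower bound beyond the elementary order $1/n$.

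Here we optimize the Hausdorff error itself, for each fixed $C^3$ cdf with positive first partial derivatives. The answer depends on whether the surface is *additive*, that is, of the form $\sum_i\psi_i(x_i)=0$.

| VaR surface | Equal weights | Arbitrary weights |
|---|---|---|
| additive (always so if $d=2$) | $1/n$ | $1/n$ |
| non-additive, $d=3$ | $(\log\log n)/n$ | $1/n$ |
| non-additive, $d\ge4$ | at least $(\log n)/n$ | at least $(\log n)/n$ |

The lower bounds hold for every list of scenarios, and hence for every realization of any sampling scheme. The constructions use knowledge of $F$, as in a simulation study. They are tuned to one level $\alpha$ and need not approximate $F$.

Section 2 fixes the setting and characterizes additive surfaces. Section 3 contains the main theorem, the lower bounds and the trivariate construction. Examples follow in Section 4, and open questions in Section 5.

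## 2. Notation and preliminaries

Fix $d\ge2$, $\alpha\in(0,1)$ and $T>0$. Let $K=[0,T]^d$ and $\mathbf T=(T,\dots,T)$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $F$, $\alpha$ and $T$, and may change from line to line.

**Assumption A.** The vector $\mathbf X$ takes values in $(0,\infty)^d$. Its cdf $F$ is $C^3$ there, with positive first partial derivatives, and $F(\mathbf T)>\alpha$.

This assumption is in force throughout. For a cdf $G$, the truncated lower orthant VaR is
$$S_G=\partial\{\boldsymbol x\in K:G(\boldsymbol x)\ge\alpha\},$$
the boundary being relative to $K$. Thus $S:=S_F=\{F=\alpha\}\cap K$, and $S\subset[q,T]^d$ for some $q>0$.

**Definition 2.1.** Let $e_n$ be the infimum of the Hausdorff distance $d_H(S,S_G)$ over empirical cdfs $G$ of $n$ points of $\mathbb R_+^d$, repetitions allowed. Let $e_n^*\le e_n$ be the infimum over cdfs of probability measures with at most $n$ atoms. We set $d_H(S,\emptyset)=\infty$.

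**Definition 2.2.** The surface $S$ is *additive* if $S=\{\boldsymbol x\in K:\sum_i\psi_i(x_i)=0\}$ for some $C^1$ functions $\psi_i$ with positive derivatives on $[0,T]$.

The surface $S$ is the graph $x_d=f(x_1,\dots,x_{d-1})$ of a $C^3$ function on $D=\{\boldsymbol x\in[0,T]^{d-1}:F(\boldsymbol x,T)\ge\alpha\}$. In particular, it is additive when $d=2$. For $i,j<d$, put
$$\rho_{ij}(\boldsymbol x)=\log\frac{\partial_if}{\partial_jf}(\boldsymbol x)=\log\frac{\partial_iF}{\partial_jF}(\boldsymbol x,f(\boldsymbol x)).$$
The following criterion is classical in web geometry and utility theory [4, 9, 16]. We include a proof for our domain.

**Lemma 2.3.** *For $d=3$, $S$ is additive if and only if $\partial_1\partial_2\rho_{12}\equiv0$. For $d\ge4$, it is additive if and only if $\partial_k\rho_{ij}\equiv0$ for all distinct $i,j,k<d$.*

*Proof.* Additivity gives $\rho_{ij}=\log\psi_i'(x_i)-\log\psi_j'(x_j)$, so the conditions are necessary.

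Conversely, any coordinate of a point of $D$ can be raised to $T$ within $D$. Since $\rho_{ij}=\rho_{ik}+\rho_{kj}$, either condition shows that $\partial_i\rho_{ij}$ is a function of $x_i$ alone, the same for all $j\ne i$. Hence $\rho_{ij}=\log\psi_i'(x_i)-\log\psi_j'(x_j)$ for suitable $\psi_1,\dots,\psi_{d-1}$. The gradient of $\Psi=\sum_{i<d}\psi_i(x_i)$ is then a negative multiple of $\nabla f$.

By central projection from $(T,\dots,T)$, each level set of $f$ is a point or a $C^1$ image of a simplex. So $\Psi=-\psi_d(f)$ for some function $\psi_d$. Restriction to the diagonal shows that $\psi_d$ is $C^1$ with positive derivative. Extend each $\psi_i$ affinely to $[0,T]$. Their sum vanishes on $S$, and nowhere else, since every point of $K$ is comparable with a point of $S$. □

We call $G$ *$\epsilon$-accurate* if, on $K$, $F\ge\alpha+\epsilon$ implies $G\ge\alpha$, and $F\le\alpha-\epsilon$ implies $G<\alpha$.

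**Lemma 2.4.** *Let $\epsilon$ be small. If $G$ is $\epsilon$-accurate, then $d_H(S,S_G)\le C\epsilon$. If $d_H(S,S_G)\le\epsilon$, then $G$ is $C\epsilon$-accurate.*

*Proof.* Near $S$, the function $F$ is Lipschitz. It increases at rate at least $c$ towards $\mathbf T$ and decreases at such a rate towards $\mathbf 0$. Therefore
$$|F-\alpha|\asymp\operatorname{dist}(\cdot,S)\quad\text{on }K.\tag{2.1}$$
If $G$ is $\epsilon$-accurate, then $|F-\alpha|\le\epsilon$ on $S_G$. From any point of $S$, moves of length $C\epsilon$ towards $\mathbf T$ and $\mathbf 0$ reach $\{G\ge\alpha\}$ and $\{G<\alpha\}$, respectively, so one of them meets $S_G$.

If $d_H(S,S_G)\le\epsilon$, then $G(\mathbf 0)<\alpha\le G(\mathbf T)$, and $|F-\alpha|<C\epsilon$ on $S_G$. When $F(\boldsymbol x)\ge\alpha+C\epsilon$, the segment from $\boldsymbol x$ to $\mathbf T$ misses $S_G$, so $G(\boldsymbol x)\ge\alpha$. The other implication is symmetric. □

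All our scenario sets come from the next lemma.

**Lemma 2.5.** *Let $N$ be the cdf of $m$ positive point masses. Let $\Psi=\sum_i\psi_i(x_i)$, where all difference quotients of the $\psi_i$ on $[0,T]$ lie in $[c,C]$. Suppose that $|N+\Psi|\le E$ on $S$, with $E$ small, and let $0<w\le E$. Then there is an $O(E)$-accurate cdf with $O(m+1/w)$ atoms. If all $m$ masses equal $w$, it can be taken to be an $n$-point empirical cdf, for any $n\ge C(m+1/w)$.*

*Proof.* Rounding each $\psi_i$ down to $w\mathbb Z$ changes $N+\Psi$ by at most $dw$. On $K$, the result is $N'-\theta$, where $\theta$ is a constant and $N'$ has $O(1/w)$ additional masses $w$, located on the axes.

Every $\boldsymbol x\in K$ is comparable with a point of $S$. By monotonicity and (2.1), $N'-\theta$ has the sign of $F-\alpha$ wherever $|F-\alpha|\ge CE$. In particular $0<\theta<N'(\mathbf T)$.

Multiply all masses by a factor $\lambda$ that makes their total at most $\min(\alpha,1-\alpha)$. Put mass $\alpha-\lambda\theta$ at $\mathbf 0$ and the remaining probability outside $K$. For equal weights, take $\lambda=1/(nw)$, put $\lceil n\alpha\rceil-\lceil\theta/w\rceil$ points at $\mathbf 0$, and put the remaining points outside $K$. □

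## 3. Scenario approximation of the lower orthant VaR

**Theorem 3.1.** *Under Assumption A, the following hold for large $n$.*

1. *If $S$ is additive, then $e_n\asymp e_n^*\asymp1/n$.*
2. *If $d=3$ and $S$ is not additive, then $e_n\asymp(\log\log n)/n$ and $e_n^*\asymp1/n$.*
3. *If $d\ge4$ and $S$ is not additive, then $e_n\ge e_n^*\ge c(\log n)/n$.*

The upper bound in part 1 is Lemma 2.5 with $N=0$ and $E=w\asymp1/n$. The bound $e_n^*\ge c/n$ holds for every $S$. Indeed, a fixed small piece of $S$ interior to $K$ contains a point $\boldsymbol x$ whose first coordinate is farther than $c/n$ from that of every atom. Then $G$ has the same value at $\boldsymbol x\pm(c/n)\mathbf e_1$, and Lemma 2.4 applies. The remaining statements are Propositions 3.4, 3.5 and 3.9.

### 3.1. Lower bounds

Let $d\ge3$, and let $G$ be $\epsilon$-accurate with at most $n$ atoms. By Lemma 2.4, it suffices to bound $\epsilon$ from below, and we may assume that $1/n\le\epsilon\le(\log n)/n$. We work on a fixed compact piece of $S$ interior to $K$, and set
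$$\ell=n^{-3/4},\qquad r=4^k,\qquad k=\lfloor\tfrac1{10}\log_4n\rfloor.$$

Since $G$ need not be close to $F$, Schmidt's theorem does not apply. We first show that accuracy nevertheless forces $G$ to be almost linear, with an unknown slope, around most points of $S$.

Call $\boldsymbol p\in S$ *clean* if no atom $\boldsymbol y$ satisfies $|y_i-p_i|\le C_0\ell$ for two indices $i\in\{1,2,3\}$, where $C_0$ is a large constant. For $i=1,2$ and $s\in[0,1]$, put
$$N_{i,\boldsymbol p}(s)=G(\boldsymbol p+s\ell\mathbf e_i)-G(\boldsymbol p).$$
We regard $\rho_{12}$ as a function on $S$.

**Lemma 3.2.** *There is $\eta\asymp\epsilon/\ell$ such that, at every clean point, $N_{i,\boldsymbol p}(1)>0$ and*
$$\sup_s\left|\frac{N_{i,\boldsymbol p}(s)}{N_{i,\boldsymbol p}(1)}-s\right|\le\eta,\qquad\left|\log\frac{N_{1,\boldsymbol p}(1)}{N_{2,\boldsymbol p}(1)}-\rho_{12}(\boldsymbol p)\right|\le\eta.\tag{3.1}$$

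*Proof.* The argument is an ordinal analogue of the stability of Cauchy's equation [14]. For $i\le3$, let $a_i=\partial_iF(\boldsymbol p)$ and $g_i(t)=G(\boldsymbol p+t\mathbf e_i/a_i)-G(\boldsymbol p)$. Let $L=2\ell\max_{i\le3}a_i$. At the points $\boldsymbol p+\sum_{i\le3}t_i\mathbf e_i/a_i$ with $|t_i|\le3L$, cleanness and Taylor's formula give
$$G=G(\boldsymbol p)+\sum_ig_i(t_i),\qquad\Big|F-\alpha-\sum_it_i\Big|\le C\ell^2\le\epsilon.$$
Let $\{i,j\}=\{1,2\}$. For arguments in $[-L,L]$,
$$v'-v\ge t'-t+4\epsilon\quad\Longrightarrow\quad g_i(t')-g_i(t)<g_j(v')-g_j(v).\tag{3.2}$$
To see this, take $t_3=-t'-v-2\epsilon$. Then $G<\alpha$ at $(t_i,t_j)=(t',v)$, while $G\ge\alpha$ at $(t,v')$. In particular, $\lambda_j:=g_j(L)/L>0$.

View $(0,L]$ as a circle carrying the measure $dg_j$, and let $0\le t\le3L/4$. An arc of length $t+8\epsilon$ consists of two intervals, of lengths $v_1,v_2\ge0$. Splitting the increment $g_i(t)-g_i(0)$ at $v_1-4\epsilon$ and using (3.2) twice, we find that $g_i(t)$ is less than the mass of the arc. Averaging over rotations gives $g_i(t)\le\lambda_j(t+8\epsilon)$. Arcs of length $t-8\epsilon$ give the matching lower bound, which is trivial if $t\le8\epsilon$. Thus
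$$|g_i(t)-\lambda_jt|\le8\epsilon\lambda_j.$$
Together with $g_i(L/2)<g_j(L/2+4\epsilon)$, this gives $\log(\lambda_1/\lambda_2)=O(\epsilon/\ell)$. Both claims follow, because $N_{i,\boldsymbol p}(s)=g_i(a_i\ell s)$. □

We now move $\boldsymbol p$ along $S$. Given a sequence $N_0,N_1,\dots$ of cdfs of finite collections of weighted atoms in $(0,1]$, an *update* is the entry or exit of one atom between consecutive times. Suppose that the points $\boldsymbol p_t$ share their $i$th coordinate $p_i$, and that each other coordinate is monotone in $t$. An atom $\boldsymbol y$ of $G$ then contributes to $N_{i,\boldsymbol p_t}$ during an interval of times. Hence the number of updates is at most twice the number of atoms in the *slab* $\{p_i<y_i\le p_i+\ell\}$.

The next lemma adapts the proof of Schmidt's theorem by Liardet [17] and Tijdeman and Wagner [20], presented in [15], which compares maxima over blocks of times. We must allow weights, deletions and a non-monotone total mass. Below, $J$ ranges over the 4-adic subintervals of $[0,r]$ of length $|J|\ge4$, and $J_1,\dots,J_4$ are its closed quarters.

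**Lemma 3.3.** *Suppose that $N_0,\dots,N_r$ satisfy $|N_t(s)/N_t(1)-s|\le\eta$ and have at most $m$ updates, where $m\ge r$. Call $J$ light if the number $m_J$ of updates within $J$ satisfies*
$$m_J\le4m|J|/r\le1/(16\eta).$$
*Let $\Delta_J$ be the increment of $u(t)=\log N_t(1)$ over $J_2$. Then $\sum_{J\text{ light}}|\Delta_J|\le Cm\eta$.*

*Proof.* Each atom carries at most a fraction $2\eta$ of the current mass. So a step with $\nu\le1/(4\eta)$ updates changes $u$ by at most $4\eta\nu$. Let $\tilde u$ be $u$ with its increments at all other steps deleted. Then $\tilde u$ has total variation at most $4\eta m$, and $u-\tilde u$ is constant on each light $J$. The quantities
$$\omega(J)=\sum_{j=1}^4\operatorname{osc}_{J_j}\tilde u-\operatorname{osc}_J\tilde u\ge0$$
telescope, so $\sum_J\omega(J)\le4\eta m$.

For light $J$, let $R_j$ be the convex hull of $u(J_j)$, and let $\gamma(J)=\operatorname{dist}(R_1,R_3)\le1/4$. The segment joining the values of $u$ at the ends of $J_2$ lies in $R_2$. Its part covered by $R_1\cup R_3$ has length at most $\omega(J)$, and the rest, if any, is the gap between $R_1$ and $R_3$. Hence $|\Delta_J|\le\omega(J)+\gamma(J)$, and it remains to bound $\sum\gamma(J)$.

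Let $M_J(s)=\max_{t\in J}N_t(s)/N_t(1)$. We have
$$M_J\ge\tfrac14\sum_jM_{J_j}+\tfrac14|M_{J_1}-M_{J_3}|.$$
Since $|M_J(s)-s|\le\eta$, telescoping gives
$$\sum_J\frac{|J|}r\int_0^1|M_{J_1}-M_{J_3}|\le8\eta.\tag{3.3}$$

Let $J$ be light with $\gamma=\gamma(J)>0$. Say that $R_1$ lies below $R_3$, the other case being symmetric. Put $\sigma=r/(16m|J|)$, so that $4\eta\le\sigma\le1/4$ and $\sigma m_J\le1/4$. For a set of $s\in[0,1-\sigma]$ of measure at least $1/2$, no update within $J$ falls in $(s,s+\sigma]$. For such $s$, the mass $\beta=N_t(s+\sigma)-N_t(s)$ is the same for all $t\in J$.

With $u^*=\max R_1$, we have $\beta e^{-u^*}\ge\sigma-2\eta\ge\sigma/2$. From $s$ to $s+\sigma$, the function $M_{J_1}$ grows by at least $\beta e^{-u^*}$, and $M_{J_3}$ by at most $\beta e^{-u^*-\gamma}$. Their difference therefore grows by at least $\gamma\sigma/4$, whence $\int|M_{J_1}-M_{J_3}|\ge\gamma\sigma/16$. Now (3.3) gives $\sum\gamma(J)\le Cm\eta$. □

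**Proposition 3.4.** *If $d\ge4$ and $S$ is not additive, then $e_n^*\ge c(\log n)/n$.*

*Proof.* By Lemma 2.3, after relabelling, $|\partial_3\rho_{12}|\ge c$ on a small cube interior to $D$. Choose $\boldsymbol\xi$ uniformly in a smaller concentric cube. For a small constant $\kappa$, let $\boldsymbol p_t\in S$ lie above $\boldsymbol\xi+\kappa(t/r)\mathbf e_3$, $0\le t\le r$.

Each $\boldsymbol p_t$ fails to be clean with probability $O(n\ell^2)=o(1/r)$. Each of the two slabs contains $O(n\ell)$ atoms on average. We can therefore fix $\boldsymbol\xi$ so that all $\boldsymbol p_t$ are clean and both sequences $(N_{1,\boldsymbol p_t})$ and $(N_{2,\boldsymbol p_t})$ have at most $m=Cn\ell$ updates. Note that $m\ge r$, $\eta=o(1/r)$ and $m\eta\asymp n\epsilon\le\log n$.

For each of the $\lfloor k/2\rfloor$ lengths with $4\le|J|\le\sqrt r$, Markov's inequality shows that at least half of the intervals are light for both sequences. By (3.1), their increments satisfy
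$$|\Delta_J^{(1)}|+|\Delta_J^{(2)}|\ge c|J|/r-2\eta\ge c|J|/(2r).$$
Summing and applying Lemma 3.3 gives $k\le Cm\eta\le Cn\epsilon$. □

For $d=3$, one cannot move on $S$ with two coordinates fixed. We go around small squares instead, and use the fact that counts are integers.

**Proposition 3.5.** *If $d=3$ and $S$ is not additive, then $e_n\ge c(\log\log n)/n$.*

*Proof.* Let $G$ be an $n$-point empirical cdf. By Lemma 2.3, $|\partial_1\partial_2\rho_{12}|\ge c$ on a small square interior to $D$. Place in it a randomly translated grid $\boldsymbol\xi+\kappa(t_1,t_2)/r$, $0\le t_1,t_2<r$, and lift the grid to $S$. Any two coordinates of a lifted node have a bounded joint density, and $r^2n\ell^2\to0$. So we can fix $\boldsymbol\xi$ such that all nodes are clean and the slabs of the $2r$ grid lines contain $\bar m\le Cn\ell$ atoms on average.

On a grid line with $x_i$ constant and nodes $\boldsymbol p_t$, put
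$$N_t=nN_{i,\boldsymbol p_t},\qquad D_t(s)=N_t(s)-sN_t(1).$$
The functions $N_t$ are integer-valued. By (3.1), $N_t(1)\ge1/(2\eta)$ and $|D_t|\le\eta N_t(1)$. For a block $J$ of indices, now let $M_J=\max_{t\in J}D_t$. For $h\in[1/r,1]$ a power of two, let $\Omega(h)$ be the average of $\int_0^1M_J$ over all lines and all dyadic blocks of $hr$ indices. Then $|\Omega(h)|\le\eta\bar m\le Cn\epsilon$. We claim that
$$\Omega(h)\ge\Omega(h^3)+c\qquad\text{if }r^{-1/3}\le h\le(\log n)^{-2}.\tag{3.4}$$
Starting from $h\asymp(\log n)^{-2}$, this can be iterated $c\log\log n$ times, which proves the proposition.

To prove (3.4), choose uniformly a line, a block $J$ of $hr$ indices and an index $t$ in its first half. Let $t'=t+hr/2$, and let $I,I'$ be the blocks of $h^3r$ indices containing $t,t'$. Since $M_J\ge\max(M_I,M_{I'})$,
$$\Omega(h)-\Omega(h^3)\ge\tfrac12\,\mathbb E\int_0^1|M_I-M_{I'}|.$$

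The pair $(\boldsymbol p_t,\boldsymbol p_{t'})$ is distributed as a uniformly chosen side of a random grid square of side $\kappa h/2$. The mixed difference of $\rho_{12}$ over that square has modulus at least $ch^2$, and $\eta=o(h^2)$. By (3.1), at least one of the four sides has $|\log N_t(1)-\log N_{t'}(1)|\ge ch^2$. Thus, with probability at least $1/4$, the integer $\gamma=N_t(1)-N_{t'}(1)$ satisfies $|\gamma|\ge\gamma_0:=ch^2/\eta$.

Write $M_I-M_{I'}=D_t-D_{t'}+E$, so that $E(0)=E(1)=0$. If $\nu_I$ updates occur within $I$, the increments of all the functions $D_{t''}-D_t$, $t''\in I$, are dominated by one measure of mass $2\nu_I$. The same holds for their maximum. So $E$ has total variation at most $2\nu$, where $\nu=\nu_I+\nu_{I'}$. For $\gamma\ne0$, integrality and integration by parts give
$$\left|\int_0^1e^{2\pi\mathrm i(M_I-M_{I'})}\right|=\left|\int_0^1e^{-2\pi\mathrm i\gamma s}e^{2\pi\mathrm iE(s)}\,ds\right|\le\frac{2\nu}{|\gamma|}.$$
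Since $1-\cos2\pi\theta\le2\pi|\theta|$, it follows that
$$2\pi\int_0^1|M_I-M_{I'}|\ge\mathbf 1\{|\gamma|\ge\gamma_0\}-2\nu/\gamma_0.$$
Finally, $\mathbb E\nu\le4\bar mh^3$, so $\mathbb E\nu/\gamma_0\le Ch\log n\to0$. This proves (3.4). □

### 3.2. Construction in dimension three

Let $d=3$, and write points as $(x,y,z)$. We build an increasing function that vanishes on $S$ and whose mass lies on curves. The curves fall into generations of rapidly decreasing mass. Each generation is then discretized with an error comparable to the weight of one atom.

We first extend the surface. Let $\phi:\mathbb R\to(0,\infty)$ be smooth, equal to the identity on $[q,T]$ and constant near $\pm\infty$, with $0\le\phi'\le1$. Put
$$\tilde F(x,y,z)=F(\phi(x),\phi(y),\phi(z))+x+y+z-\phi(x)-\phi(y)-\phi(z).$$
Its first partial derivatives lie in $[c,C]$, and those of orders two and three are bounded. The surface $\{\tilde F=\alpha\}$ contains $S$. It can be written as $x=f_1(y,z)$, as $y=f_2(x,z)$ or as $z=f_3(x,y)$, with all first partial derivatives in $[-C,-c]$. Moreover,
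$$\partial_xf_3(x,y)=-e^{\rho(x,f_3(x,y))}$$
for a $C^2$ function $\rho(x,z)$ that is bounded together with its derivatives up to order two.

**Definition 3.6.** A function on $S$ is *$(w,\delta)$-representable* if it equals $N+\Psi+O(w)$ on $S$. Here $N$ is the cdf of $O(\delta/w)$ atoms of mass $w$, and $\Psi$ is a sum of three $O(\delta)$-Lipschitz functions of one coordinate. A family of real numbers, counted with multiplicity, is *$a$-sparse* if every interval of length $a$ contains $O(1)$ of them.

We call $\mathbf 1\{x\ge t\}$ a *step*, and a product of two steps in different coordinates a *corner*. On $K$, each is the cdf of a unit mass in $\mathbb R_+^3$. The next two lemmas hold under any permutation of the coordinates. The first shows that, on $S$, negative corners can be exchanged for positive ones.

**Lemma 3.7.** *Let $\zeta_1,\dots,\zeta_R$ be $1/R$-sparse, and let $0<a\le C/R$. Let $\varphi_1,\dots,\varphi_R:[0,T]\to w\mathbb Z$ be right-continuous, piecewise constant and of size $O(w)$. Suppose that the jump points of each $\varphi_k$ are $a$-sparse, and that all jump points together are $a/R$-sparse. Then $\sum_k\varphi_k(x)\mathbf 1\{z<\zeta_k\}$ is $(w,wR/a)$-representable.*

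*Proof.* Let $t_1<\dots<t_M$ be the jumps of $\varphi_k$, and put $t_0=0$, $t_{M+1}=\infty$ and $z_m=\zeta_k+t_m/R$. Replace the $k$th term by
$$\sum_{m=0}^M\varphi_k(t_m)\,\mathbf 1\{t_m\le x<t_{m+1}\}\,\mathbf 1\{z<z_m\}.$$
This changes it by $O(w)$, and only for $z\in[\zeta_k,\zeta_k+T/R]$. These windows have bounded overlap, so the total change is $O(w)$.

Expand the result into constants, steps and corners, the last two with coefficients $\pm w$ and bounded multiplicities. The corners are $\mathbf 1\{x\ge t\}\mathbf 1\{z\ge u\}$, where $t$ is a jump point and $(t,u)$ is $(t_m,z_m)$ or $(t_{m+1},z_m)$. There are $O(R/a)$ of them. The thresholds in $x$ are $a/R$-sparse, and so are those in $z$.

For fixed $k$, the values $f_2(t,u)$ are $a$-sparse, because $t_m$ and $z_m$ increase together. For each corner, choose $v\in a(\mathbb Z+k/R)$ within $a$ of $f_2(t,u)$. These $R$ lattices partition $(a/R)\mathbb Z$, so the numbers $v$ are $a/R$-sparse too. With $I_1=\mathbf 1\{x\ge t\}$, $I_2=\mathbf 1\{y\ge v\}$ and $I_3=\mathbf 1\{z\ge u\}$, rewrite every negative corner by the identity
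$$-I_1I_3=I_1I_2+I_2I_3-I_1-I_2-I_3+1-\mathbf 1\{I_1=I_2=I_3\}.$$

The last indicator is nonzero only at points comparable with $(t,v,u)$. Since $\tilde F(t,v,u)=\alpha+O(a)$, any such point of $S$ is within $O(a)$ of $(t,v,u)$. At a given point of $S$, this occurs for $O(1)$ values of $k$, and for $O(1)$ corners for each of them. These terms therefore contribute $O(w)$.

We are left with positive corners, a constant and, in each coordinate, a signed sum of $a/R$-sparse steps of height $w$. Each such sum is within $O(w)$ of its linear interpolation at mesh $a/R$, which is $O(wR/a)$-Lipschitz. □

Fix a large constant $H>T$. We will use the identity
$$(i+j)_+=\sum_{m\in\mathbb Z}\mathbf 1\{i\ge m\}\mathbf 1\{j\ge1-m\},\qquad i,j\in\mathbb Z.\tag{3.5}$$
Suppose that $A$ and $B$ are nondecreasing, right-continuous and $w\mathbb Z$-valued. Then (3.5) shows that, on $K$, $(A(x)+B(y))_+$ is a constant plus the cdf of atoms of mass $w$. Their total mass is at most the sum of the increases of $A$ and $B$ on $[0,T]$.

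**Lemma 3.8.** *Let $0<h\le1$ and $0<w\le\mu$. For $\tau\in h\mathbb Z\cap(-H,H]$, let $A^\tau,B^\tau$ be nondecreasing $O(\mu h)$-Lipschitz functions on $\mathbb R$ such that, on $S$,*
$$A^\tau(x)+B^\tau(y)=\vartheta\,\mu h\,(\tau-z)\quad\text{with }\vartheta=\vartheta(\tau,x,y)\in[c,C].\tag{3.6}$$
*Then $\Phi=\sum_\tau(A^\tau(x)+B^\tau(y))_+$ is $(w,\mu h^{-1/2})$-representable.*

*Proof. Grouping.* Put $b=\max(h,\sqrt{w/\mu})$, $s=\lceil\sqrt{2H/b}\,\rceil$ and $\zeta_k=H-kb$. For $1\le k\le s^2$, let $A_k$ and $B_k$ be the sums of the $A^\tau$ and of the $B^\tau$ over $\tau\in(\zeta_k,\zeta_{k-1}]$. They are $L$-Lipschitz with $L=C\mu b\ge w/b$.

On $S$, we have $\Phi=\sum_k(A_k+B_k)_++O(w)$. Indeed, by (3.6), terms of both signs occur only in the group whose interval contains $z$. If $b=h$, that group has one term. Otherwise, its terms have total modulus $O(\mu b^2)=O(w)$.

*Rounding.* To round a function $A$ along a lattice, replace $A(x)$ by $\hat A(x)=w\lfloor A(x')/w\rfloor$, where $x'$ is the last lattice point not exceeding $x$. If $A$ is nondecreasing and grows by at most $w$ per mesh, then $0\le A-\hat A\le2w$. Let
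$$a=\frac w{sL},\qquad\Lambda_k=a\Big(\mathbb Z+\frac k{s^2}\Big),\qquad\Lambda_l'=\frac as\Big(\mathbb Z+\frac ls\Big),$$
for $k\le s^2$ and $l\le s$. Each of these two families partitions $(a/s^2)\mathbb Z$.

Round $A_k$ and $B_k$ along $\Lambda_k$. By (3.5), $\sum_k(\hat A_k+\hat B_k)_+$ needs $O(s^2L/w)$ atoms. By (3.6), $A_k+B_k\le0$ if $z>\zeta_{k-1}$, and $A_k+B_k\ge4w$ if $z<\zeta_k-Cb$. Only $O(1)$ indices remain. Hence, on $S$,
$$\Phi=\sum_k(\hat A_k+\hat B_k)_++\sum_k\big[(A_k-\hat A_k)(x)+(B_k-\hat B_k)(y)\big]\mathbf 1\{z<\zeta_k\}+O(w).$$

*Carrying the rounding errors.* We treat $E_k=A_k-\hat A_k$; the errors of the $B_k$ are treated in the same way. Divide the indices into $s$ consecutive blocks of length $s$. Let $E_k'$ be the error in rounding, along $\Lambda_k$, the sum of the $A_i$ from the start of the block of $k$ up to $k$. Let $E_l''$ be the error in rounding $\sum_{i\le ls}A_i$ along $\Lambda_l'$, with $E_0''=0$. All these errors lie in $[0,2w]$. Define
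$$\varphi_k=E_k+E'_{k-1}-E'_k,\qquad\chi_l=E'_{ls}+E''_{l-1}-E''_l,$$
omitting $E'_{k-1}$ when $k$ starts a block. The unrounded functions cancel, so $\varphi_k$ and $\chi_l$ take values in $w\mathbb Z$. The indices with $z<\zeta_k$ form an initial segment. Telescoping therefore gives
$$\sum_kE_k\mathbf 1\{z<\zeta_k\}=\sum_k\varphi_k\mathbf 1\{z<\zeta_k\}+\sum_l\chi_l\mathbf 1\{z<\zeta_{ls}\}+O(w).$$

The jumps of $\varphi_k$ lie in $\Lambda_{k-1}\cup\Lambda_k$, and those of $\chi_l$ lie in $\Lambda_{ls}\cup\Lambda'_{l-1}\cup\Lambda'_l$. Since $a\le b\asymp s^{-2}$, Lemma 3.7 applies to the two sums, with $(R,a)$ replaced by $(s^2,a)$ and $(s,a/s)$. Both are $(w,s^3L)$-representable, and $s^3L=O(\mu b^{-1/2})=O(\mu h^{-1/2})$. □

**Proposition 3.9.** *If $d=3$, then $e_n^*\le C/n$ and $e_n\le C(\log\log n)/n$.*

*Proof.* Let $m_0\ge24$ be an integer, and put
$$m_j=\lfloor8m_{j-1}/7\rfloor,\qquad h_j=2^{-m_j},\qquad\mu_j=h_j^{3/4},\qquad[t]_j=h_j\lfloor t/h_j\rfloor.$$
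Then $m_j\ge1.1\,m_{j-1}$ and $h_{j-1}^2\le\mu_jh_j$. Until $m_0$ is fixed in Step 4, no constant depends on it.

*Step 1: splitting the slope.* We write $e^\rho=P/Q$, where $P$ varies in $z$, and $Q$ in $x$, by jumps only. This is in the spirit of Alberti's theorem [2], by which jumps remove the obstruction to a vector field being a gradient. Define
$$p_0=\rho(x,[z]_0),\qquad q_0=\rho([x]_0,z)-\rho([x]_0,[z]_0),$$
and, for $j\ge1$,
$$p_j=\int_{[x]_{j-1}}^x\int_{[z]_{j-1}}^{[z]_j}\partial_x\partial_z\rho,\qquad q_j=\int_{[x]_{j-1}}^{[x]_j}\int_{[z]_j}^z\partial_x\partial_z\rho.$$
The remainder $\rho-\sum_{i\le j}(p_i+q_i)$ is the integral of $\partial_x\partial_z\rho$ over $[[x]_j,x]\times[[z]_j,z]$. Hence $\rho=\sum_j(p_j+q_j)$.

The function $p_j$ depends on $z$ only through $[z]_j$, and $q_j$ depends on $x$ only through $[x]_j$. Their jumps in these variables are $O(\mu_jh_j)$, except those of $p_0$, which are $O(h_0)$. For a large constant $C_1$, set
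$$g=C_1\Big([z]_0+\sum_{j\ge0}\mu_j([x]_j+[z]_j)\Big),\qquad P=e^{\sum_jp_j-g},\qquad Q=e^{-\sum_jq_j-g}.$$
Then $P/Q=e^\rho$, and $P,Q\asymp1$ on bounded sets.

The exponent of $P$ is a nonincreasing pure jump function of $z$. So is $P$, whose Stieltjes measure is comparable to that of its exponent. Share each jump of $P$ among the generations $j$ in proportion to their jumps in the exponent. For $|x|,|z|\le H$, this gives
$$P(x,z)=P(x,H)+\sum_{j\ge0}\ \sum_{\tau\in h_j\mathbb Z\cap(-H,H]}P_{j,\tau}(x)\,\mathbf 1\{z<\tau\},\tag{3.7}$$
with $P_{0,\tau}\asymp h_0$ and $P_{j,\tau}\asymp\mu_jh_j$ for $j\ge1$. The function $Q$ has the same expansion with $x$ and $z$ exchanged, with $Q_{j,\tau}\asymp\mu_jh_j$ for all $j\ge0$.

*Step 2: an identity on $S$.* On $K$, define
$$U(x,y)=\int_{-1}^xP(x',f_3(x',y))\,dx',\qquad V(y,z)=\int_{-1}^zQ(f_1(y,z'),z')\,dz',$$
$$W(y)=-\int_{-1}^{f_3(-1,y)}Q(f_1(y,z'),z')\,dz'.$$
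We take $H>T+1$ so large that all arguments lie in $(-H,H)$. Substituting $z'=f_3(x',y)$ in $U$ and using $P=e^\rho Q$, we find that $U+V+W=0$ on $S$.

When $y$ grows by $\Delta$, the motion of the upper limit raises $W$ by an amount $\asymp\Delta$. Each jump $Q_{j,\tau}$ changes the integrand on a set of length $O(\Delta)$, and there are $O(1/h_j)$ jumps in generation $j$. Together they contribute $O(\Delta\sum_j\mu_j)$. Thus, for large $m_0$, the difference quotients of $W$ lie in $[c,C]$.

*Step 3: the generations.* Insert (3.7) into $U$. For fixed $j$, put
$$A^\tau(t)=\int_{[-1,T+1]\cap(-\infty,t]}P_{j,\tau},\qquad B^\tau(y)=-A^\tau(f_1(y,\tau)).$$
Since $f_3(x',y)<\tau$ if and only if $x'>f_1(y,\tau)$, we obtain
$$U=U_*(x)+\sum_{j\ge0}U_j,\qquad U_*(x)=\int_{-1}^xP(x',H)\,dx',\qquad U_j=\sum_\tau(A^\tau(x)+B^\tau(y))_+.$$
For $j\ge1$, the slope of $A^\tau$ is $\asymp\mu_jh_j$ on $[-1,T+1]$ and zero elsewhere. On $S$, we have $x=f_1(y,z)\in[0,T]$, and $x-f_1(y,\tau)$ is bounded and comparable to $\tau-z$. Hence (3.6) holds with $(\mu,h)=(\mu_j,h_j)$. In particular, $U_j=O(\mu_j)$ on $S$.

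The function $V$ decomposes in the same way. Therefore
$$U_*(x)+W(y)+V_*(z)+\sum_{j\ge0}(U_j+V_j)=0\quad\text{on }S,\tag{3.8}$$
where the first three functions have difference quotients in $[c,C]$.

*Step 4: discretization.* By Lemma 3.8, $U_j+V_j$ is $(w_j,h_j^{1/4})$-representable whenever $j\ge1$ and $w_j\le\mu_j$. Fix $m_0$ so large that the Lipschitz constants $O(h_j^{1/4})$ of these representations sum to at most half the lower bound $c$ in (3.8).

Given a small $\epsilon$, let $j^*$ be the last index with $\mu_{j^*}\ge\epsilon$, so that $j^*=O(\log\log(1/\epsilon))$. The generations $j>j^*$ sum to $O(\epsilon)$ on $S$, and we discard them. Generation $0$ has a fixed number of terms. Rounding their $A^\tau$ and $B^\tau$ down to $\epsilon\mathbb Z$ and using (3.5) costs $O(1/\epsilon)$ atoms of mass $\epsilon$ and an error $O(\epsilon)$.

For any $w_1,\dots,w_{j^*}\le\epsilon$, identity (3.8) now gives the hypotheses of Lemma 2.5 with $w=\epsilon$ and
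$$m=O\Big(\frac1\epsilon+\sum_{j=1}^{j^*}\frac{h_j^{1/4}}{w_j}\Big),\qquad E=C\Big(\epsilon+\sum_{j=1}^{j^*}w_j\Big).$$
The choice $w_j=2^{-j}\epsilon$ gives $m=O(1/\epsilon)$ and $E=O(\epsilon)$. The choice $w_j=\epsilon$ gives equal masses, $m=O(1/\epsilon)$ and $E=O(\epsilon\log\log(1/\epsilon))$. Taking $\epsilon=C/n$ and applying Lemma 2.4 proves the proposition, and completes the proof of Theorem 3.1. □

## 4. Examples

### 4.1. Archimedean models

Suppose that $F=\varphi^{-1}(\sum_i\varphi(F_i(x_i)))$ satisfies Assumption A, with a $C^1$ generator such that $\varphi'<0$ and with positive continuous marginal densities. Then $S$ has the equation $\sum_i\varphi(F_i(x_i))=\varphi(\alpha)$, so it is additive. Thus $e_n\asymp1/n$ in every dimension. This covers the Frank copula with Weibull margins simulated in [3].

### 4.2. One family with all three rates

Let $u_i=1-e^{-x_i}$ and
$$F(\boldsymbol x)=u_1\cdots u_d\,\exp\{(1-u_1)(1-u_2)\}.$$
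The first two risks are linked by a copula of Cuadras [7], and the others are independent. That copula has the positive density
$$e^{(1-u_1)(1-u_2)}\big[(1-u_1+u_1u_2)(1-u_2+u_1u_2)+u_1u_2\big],$$
and Assumption A holds for large $T$.

For $d=3$,
$$\partial_{u_1}\partial_{u_2}\rho_{12}=(1-u_1+u_1u_2)^{-2}-(1-u_2+u_1u_2)^{-2},$$
which is nonzero when $u_1\ne u_2$. For $d\ge4$, we have $\partial_{u_2}\rho_{13}=u_1/(1-u_1+u_1u_2)\ne0$. So $S$ is not additive for any $d\ge3$.

On $S$, the equation $\log F=\log\alpha$ reads $u_1u_2+\sum_i\psi_i(x_i)=0$, with $\psi_i'\asymp1$ on $[q,T]$. Extend the $\psi_i$ affinely to $[0,q]$. The empirical cdf of the $m$-point van der Corput–Hammersley set is within $O((\log m)/m)$ of $u_1u_2$ [18, Ch. 2]. Transforming these points to the $x$-scale and applying Lemmas 2.5 and 2.4 gives $e_n\le C(\log n)/n$. Consequently,
$$e_n\asymp\frac1n\quad(d=2),\qquad e_n\asymp\frac{\log\log n}n\quad(d=3),\qquad e_n\asymp e_n^*\asymp\frac{\log n}n\quad(d\ge4).$$

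Part 3 of Theorem 3.1 is therefore sharp in each dimension $d\ge4$. For $d=3$, the risks $X_1$ and $X_3$ are independent, so Schmidt's theorem gives $\|F-F_n\|_\infty\ge c(\log n)/n$ for every $n$-point empirical cdf. In this example, the best VaR error is of strictly smaller order than the bound $O(\|F-F_n\|_\infty)$ can certify for any empirical cdf.

## 5. Conclusion

Under Assumption A, we have found the exact order of the best $n$-scenario approximation of the truncated lower orthant VaR in dimensions two and three, and for additive surfaces in every dimension. Equally likely scenarios achieve the order $1/n$ exactly when the surface is additive. Unequal weights remove this restriction in dimension three, but not in any higher dimension.

Two questions remain open. The first is the exact order for a general non-additive surface with $d\ge4$, which lies between $(\log n)/n$ and the bound $(\log n)^{d-1/2}/n$ that follows from [1]. The second concerns the orthant TVaR of [3]. It averages the VaR over a range of levels, whereas our results concern one level, so they do not determine its best rate.

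## References

[1] C. Aistleitner, D. Bilyk and A. Nikolov, Tusnády's problem, the transference principle, and non-uniform QMC sampling, in *Monte Carlo and Quasi-Monte Carlo Methods 2016*. Springer (2018). arXiv:1703.06127.

[2] G. Alberti, A Lusin type theorem for gradients. *J. Funct. Anal.* **100** (1991) 110–118.

[3] N. Beck and M. Mailhot, A consistent estimator to the orthant-based tail value-at-risk. *ESAIM: Probab. Stat.* **22** (2018) 163–177.

[4] W. Blaschke and G. Bol, *Geometrie der Gewebe*. Springer (1938).

[5] M. Cambou, M. Hofert and C. Lemieux, Quasi-random numbers for copula models. *Stat. Comput.* **27** (2017) 1307–1329.

[6] H. Cossette, M. Mailhot, É. Marceau and M. Mesfioui, Bivariate lower and upper orthant value-at-risk. *Eur. Actuar. J.* **3** (2013) 321–357.

[7] C.M. Cuadras, Constructing copula functions with weighted geometric means. *J. Stat. Plan. Inference* **139** (2009) 3766–3772.

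[8] A. Cuevas, W. González-Manteiga and A. Rodríguez-Casal, Plug-in estimation of general level sets. *Aust. N. Z. J. Stat.* **48** (2006) 7–19.

[9] G. Debreu, Topological methods in cardinal utility theory, in *Mathematical Methods in the Social Sciences*. Stanford University Press (1960) 16–26.

[10] E. Di Bernardino, T. Laloë, V. Maume-Deschamps and C. Prieur, Plug-in estimation of level sets in a non-compact setting with applications in multivariate risk theory. *ESAIM: Probab. Stat.* **17** (2013) 236–256.

[11] P. Embrechts and G. Puccetti, Bounds for functions of multivariate risks. *J. Multivar. Anal.* **97** (2006) 526–547.

[12] J. Fairbrother, A. Turner and S. Wallace, Scenario generation for single-period portfolio selection problems with tail risk measures: coping with high dimensions and integer variables. Preprint arXiv:1511.04935 (2015).

[13] R. Henrion, C. Küchler and W. Römisch, Scenario reduction in stochastic programming with respect to discrepancy distances. *Comput. Optim. Appl.* **43** (2009) 67–93.

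[14] D.H. Hyers, On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* **27** (1941) 222–224.

[15] G. Larcher, On the star discrepancy of sequences in the unit interval. Preprint arXiv:1407.2094 (2014).

[16] W. Leontief, A note on the interrelation of subsets of independent variables of a continuous function with continuous first derivatives. *Bull. Amer. Math. Soc.* **53** (1947) 343–350.

[17] P. Liardet, Discrépance sur le cercle. *Primaths I*, Univ. Marseille (1979) 7–11.

[18] J. Matoušek, *Geometric Discrepancy*. Springer (2010).

[19] W.M. Schmidt, Irregularities of distribution VII. *Acta Arith.* **21** (1972) 45–50.

[20] R. Tijdeman and G. Wagner, A sequence has almost nowhere small discrepancy. *Monatsh. Math.* **90** (1980) 315–329.

[21] M. Ullrich, Discrepancy and numerical integration for the worst measure. Preprint arXiv:2611.37951 (2026).
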